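# A Short Proof of the Decidability Frontier for Communicating Timed Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit reachability for networks of automata that share a global time, own their clocks, and exchange untimed messages over unbounded FIFO channels. Clemente, Herbreteau, Stainer and Sutre showed that, in discrete time, the problem is decidable exactly when the topology is a polyforest in which each component has at most one channel testable for emptiness. They obtained the same frontier in dense time for topologies without tests. We give one short proof of both results, which also covers dense time with tests. We assume only that reachability is decidable for counter automata with one zero-tested counter, and undecidable for two-counter automata and for queue automata.

## 1 Introduction

*Communicating automata* are finite-state processes linked by unbounded FIFO channels. Since a channel can store the tape of a Turing machine, their reachability problem is undecidable [5]. It becomes decidable when the communication topology is a polyforest, and only then [14,11].

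*Timed automata* [2] add clocks to finite-state processes. When several of them communicate [10], they also interact through the passing of time, and channels can no longer be kept bounded, even on a polyforest. Clemente, Herbreteau, Stainer and Sutre [7] located the decidability frontier for this model. In discrete time, reachability is decidable if, and only if, the topology is a polyforest with at most one channel testable for emptiness in each weakly-connected component [7, Theorem 3]. In dense time and without emptiness tests, it is decidable if, and only if, the topology is a polyforest [7, Theorem 5].

We prove both theorems together. We show decidability once, in dense time with tests, and undecidability once, in discrete time. The other cases follow because discrete time embeds into dense time.

*Decidability: Sorting and merging.* The proof in [7] has three stages. A Rescheduling Lemma and the region construction remove dense time. An exchange argument then replaces ticks by messages and counters. Finally, a theorem on eager runs [9] removes the channels.

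We go from the system to a counter automaton through a single normal form, called a *schedule*. In a schedule, each process has its own date, messages pass by rendezvous, and no sender is ahead of its receiver. A stable sort turns a schedule into a run. An explicit merge of two words, performed once per channel, turns a run into a schedule. Counters recognize schedules by counting the laps of tokens on a circle. No action ever changes its date, so emptiness tests cause no additional difficulty in dense time.

*Undecidability: One program for all processes.* In [7], cycles are handled by citing the untimed case, and the simulation of counters is written out for stars only. We use one construction for cycles and for all polytrees, whatever the orientation of the channels. All processes execute the same program, each at its own pace.

*Related work.* The closest work is that of Clemente [6], who treats a richer model in which messages carry clocks. Our decidability proof shares his plan: desynchronize the processes, communicate by rendezvous, and keep integer parts in counters and fractional parts in a cyclic order. His proof passes through two auxiliary semantics and through register automata with counters, and it takes the undecidability of polytrees from [7]. Our contribution is to replace these layers by direct arguments. Dense time with tests was left as a conjecture in [7]. We do not claim this case as new, since timed channels can simulate tests [6].

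Several of the ideas are older. Rendezvous on polyforests goes back to Pachl [14], and storing the receiver's lead in a counter to Krčál and Yi [10]. Local dates, and sorting by them, come from the local-time semantics of timed automata [3,8]. Our finite control is a variant of regions [2]. Running components one after the other, and simulating ticks by a clock, are taken from [7]. For undecidability, Abdulla, Atig and Krishna [1] encode counters as time differences between three processes with timed channels, and [9] makes processes agree on a guessed word along channels of either orientation.

*Outline.* Sec. 2 presents the model and the sorting argument. Sec. 3 gives the reduction to counter automata, and Sec. 4 the reductions in the other direction. Sec. 5 derives the characterization, and Sec. 6 concludes.

## 2 Communicating Timed Processes

A *topology* $\mathcal T=\langle P,C,E\rangle$ consists of a finite set $P$ of processes, a set $C\subseteq P\times P$ of channels, and a set $E\subseteq C$ of *testable* channels. The channel $(p,q)$ has *sender* $p$ and *receiver* $q$. Cycles, connectedness and components refer to the undirected multigraph with one edge per channel. In particular, a self-loop is a cycle, and so is a pair of opposite channels. A *polyforest* is a topology without cycles, and a *polytree* is a connected polyforest. We call $\mathcal T$ *tame* if it is a polyforest with at most one testable channel per component.

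Fix a finite set $M$ of messages. The sender of a channel $c$ owns the actions $c!m$, for $m\in M$. Its receiver owns the actions $c?m$ and, if $c\in E$, the test $c{==}\varepsilon$. Each process may also own internal actions. A sequence of actions is *valid* if, for each channel:

- the messages sent and the messages received form the same sequence;
- for all $k$, the $k$-th send precedes the $k$-th receive;
- each test is preceded by equally many sends and receives.

In other words, the sequence can be executed on FIFO channels that start and end empty. A *dated word* is a finite sequence $w$ of actions, each with a date in $\mathbb R_{\ge0}$. Its dates need not be in order. We write $w|_p$ for the subsequence of the actions owned by $p$.

A *timed automaton* has finitely many locations, clocks and rules. A rule leads from one location to another and carries an action, a guard, and a set of clocks to reset. A guard is a conjunction of comparisons $x\mathbin{\#}k$, where $x$ is a clock, $k\in\mathbb N$ and ${\#}\in\{<,\le,=,\ge,>\}$. An execution interleaves real delays, which increase all clocks equally, with rules whose guards hold. As in [7], it is accepting if it leads from an initial to a final location, with all clocks zero at both ends.

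A *tick automaton* is a finite automaton over actions and an extra letter $\tau$, which counts as a delay of one time unit. An automaton of either kind *accepts $w$ with duration $T$* if some accepting execution of total delay $T$ performs exactly the actions of $w$, in order, each at its date.

**Definition 1.** *A* system of communicating timed automata *(resp.* tick automata*) over $\mathcal T$ assigns to each process a timed automaton (resp. tick automaton) over the actions it owns. Clocks are not shared. A* run *of duration $T$ is a valid dated word $w$ with non-decreasing dates such that every process $p$ accepts $w|_p$ with duration $T$.*

This is the semantics of [7], with the common delays recorded as dates. The *reachability problem* is to decide whether a given system has a run.

*Sorting by dates.* It is often convenient to list actions out of chronological order. The next lemma, used for both decidability and undecidability, says when this is harmless.

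**Lemma 1 (Sorting).** *Let $w$ be a valid dated word such that every process $p$ accepts $w|_p$ with the same duration $T$. Assume that, on each channel,*

1. *the date of the $k$-th send is at most that of the $k$-th receive, for all $k$, and*
2. *the date of a test is at most that of any send occurring later in $w$.*

*Then the system has a run.*

*Proof.* Sort $w$ by dates, breaking ties by position. Two actions keep their relative order whenever the date of the first is at most that of the second. This applies to any two actions of one process, and to the pairs in conditions 1 and 2. Hence the projections $w|_p$ are unchanged, each channel carries the same messages, and each send still precedes its receive.

A test preceded in $w$ by $k$ receives on its channel was preceded by exactly $k$ sends. After sorting, it still follows these $k$ receives, hence these $k$ sends, and it still precedes all other sends and receives on the channel. So the sorted word is valid, and it is a run. ∎

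*Counter and queue automata.* A *counter automaton* has a finite control and finitely many counters over $\mathbb N$. Each rule either tests one counter for zero, or adds a vector with entries in $\{-1,0,1\}$, provided that no counter becomes negative. A *queue automaton* has a finite control and one FIFO queue, and each rule enqueues or dequeues one given letter. In both models, a run leads from an initial to a final control state, with zero counters or an empty queue at both ends. We rely on two known results.

**Fact 1** ([15,4]). *The existence of a run is decidable for counter automata in which at most one counter is tested for zero.*

**Fact 2** ([13,5]). *The existence of a run is undecidable for counter automata with two counters, both testable for zero, and for queue automata.*

## 3 Decidability of communicating timed automata

In this section, $\mathcal S$ is a system over a tame topology. Order the components arbitrarily, and let

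$$D=C\cup\{(p,q)\mid \text{the component of } q \text{ comes strictly before that of } p\}.$$

Intuitively, $(p,q)\in D$ means that $p$ may never be ahead of $q$. Note that $D$ connects all processes.

*From runs to schedules.* Here $\mathcal S$ may consist of timed automata or of tick automata. In the latter case, delays are integers. We consider words over four kinds of letters:

- delays $\langle p,d\rangle$ with $d\ge0$, and internal actions of $p$, which *involve* only $p$;
- rendezvous $\langle c,m\rangle$ and tests $c{==}\varepsilon$, together called *$c$-letters*, which *involve* both ends of $c$.

For such a word $s$, let $s|_p$ be the subword of letters involving $p$, and let $t_p(s)$ be the sum of the delays of $p$ in $s$. We obtain a dated word $\hat s$ by replacing each $\langle c,m\rangle$ with $c!m\;c?m$ and dropping the delays. An action owned by $p$ gets the date $t_p(u)$, where $u$ is the prefix of $s$ before its letter. Observe that $\hat s|_p$ depends only on $s|_p$.

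**Definition 2.** *A* schedule *is a word $s$ such that:*

- **(S1)** *every process $p$ accepts $\hat s|_p$ with duration $t_p(s)$;*
- **(S2)** *$t_p(u)\le t_q(u)$ for all $(p,q)\in D$ and all prefixes $u$ of $s$, with equality for $u=s$;*
- **(S3)** *$t_p(u)=t_q(u)$ for all $(p,q)\in E$, whenever the letter after the prefix $u$ is a test.*

Condition (S3) concerns all testable channels, whichever one is being tested. This is why a single zero-tested counter will suffice.

**Proposition 1.** *A system over a tame topology has a run if, and only if, it has a schedule.*

*Proof.* Let $s$ be a schedule. Since $D$ connects all processes, the durations $t_p(s)$ are equal. The word $\hat s$ is valid, because each send is immediately followed by its receive. Condition 1 of Lemma 1 follows from (S2). Condition 2 follows from (S3), as a test carries the current date of the sender. So there is a run.

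Conversely, let $w$ be a run of duration $T$. For each process $p$, build a word $v_p$ as follows. Keep from $w$ the actions of $p$ and the tests on channels whose sender is $p$. Rewrite $c!m$ and $c?m$ as $\langle c,m\rangle$. Insert delays of $p$ so that each letter occurs at its date in $w$ and the total delay is $T$.

Consider a channel $c=(p,q)$. Since $w$ is valid, $v_p$ and $v_q$ contain the same sequence $a_1,\dots,a_n$ of $c$-letters. Let $\alpha_i$ and $\beta_i$ be the dates of $a_i$ in $v_p$ and in $v_q$. Put $\alpha_0=\beta_0=0$ and $\alpha_{n+1}=\beta_{n+1}=T$. As sends precede receives in $w$,

$$\alpha_i\le\beta_i\ \text{ for all } i,\quad\text{with equality if } a_i \text{ is a test.}\tag{1}$$

We claim that, for every non-empty connected set $Q$ of processes, there is a word $s_Q$ such that:

- each letter of $s_Q$ involves a process of $Q$;
- $s_Q|_p=v_p$ for all $p\in Q$;
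- (S2) holds in $s_Q$ for the channels inside $Q$.

If $Q=\{p\}$, take $v_p$. Otherwise, pick a channel $c=(p,q)$ inside $Q$. As there is no cycle, removing $c$ splits $Q$ into connected sets $Q'\ni p$ and $Q''\ni q$, and $c$ is the only channel between them. By induction we have two words, which we factor at their $c$-letters:

$$s_{Q'}=\sigma_0\,a_1\,\sigma_1\cdots a_n\,\sigma_n,\qquad s_{Q''}=\rho_0\,a_1\,\rho_1\cdots a_n\,\rho_n.$$

We merge them, always letting the receiver's side move first:

$$s_Q=\rho_0\sigma_0\;a_1\;\rho_1\sigma_1\cdots a_n\;\rho_n\sigma_n.$$

Only $c$-letters involve both sides. So the $\sigma_i$ involve no process of $Q''$, and the $\rho_i$ no process of $Q'$. The projections, and the inequalities for channels inside $Q'$ or $Q''$, are therefore inherited. For $c$ itself, (1) gives

$$t_p=\alpha_i\le\beta_i\le t_q\ \text{ along }\rho_i,\qquad t_p\le\alpha_{i+1}\le\beta_{i+1}=t_q\ \text{ along }\sigma_i.$$

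This proves the claim.

Let $s$ be the concatenation of the words $s_Q$, where $Q$ ranges over the components in order. Then (S1) holds because $s|_p=v_p$. While one component moves, all processes of earlier components are at date $T$, and all those of later components are at date $0$. With the claim, this gives (S2). At a test on $c$, the two ends of $c$ have equal dates by (1). Every other testable channel lies in another component, so its ends are both at $0$ or both at $T$. This gives (S3). ∎

*From schedules to counter automata.* Now let $\mathcal S$ consist of timed automata, and let $K$ bound the constants in their guards. We execute the automata along a word as follows. A delay $\langle p,d\rangle$ advances the clocks of $p$ only. Any other letter makes the owners of the corresponding actions fire one rule each. Thus (S1) says that some execution along $s$ is accepting for all processes.

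Call *tokens* the processes and the clocks. At each stage of an execution, let $\theta(p)$ be the date of process $p$. For a clock $x$ of $p$, let $\theta(x)$ be the date at which $p$ last reset it, initially $0$, so that $x$ has value $\theta(p)-\theta(x)$. Place each token $\mu$ at the point $\theta(\mu)\bmod 1$ of a circle. Tokens at the same point form a *group*, and the *arrangement* is the cyclically ordered list of the groups. Define

$$\operatorname{gap}(\mu,\nu)=\lfloor\theta(\nu)-\theta(\mu)\rfloor.$$

Intuitively, this is the number of full laps by which $\nu$ leads $\mu$. We have $\theta(\mu)\le\theta(\nu)$ exactly when the gap is non-negative. We have $\theta(\mu)=\theta(\nu)$ exactly when the gap is zero and the two tokens are in one group.

Formally, the counter automaton $\mathcal C$ stores the following *summary* of a stage.

- Its control holds the locations, the arrangement, and the number $\min(\operatorname{gap}(x,p),K+1)$ for each process $p$ and each clock $x$ of $p$.
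- Its counters hold $\operatorname{gap}(p,q)$ for each $(p,q)\in D$. One more counter $z$, updated along with them, holds $\sum_{(p,q)\in E}\operatorname{gap}(p,q)$.

A delay of $p$ moves the token $p$ forward and no other token. Cut the delay wherever $p$ meets another token, and then halve each piece. This gives finitely many pieces, each of one of three kinds.

- *Leave.* The token $p$ is not alone in its group, and it advances without reaching any token. It forms a new group just after its old one, and $\operatorname{gap}(p,\nu)$ decreases by one for each $\nu$ left behind.
- *Join.* The token $p$ is alone, and it advances exactly to the next group. It enters that group, and $\operatorname{gap}(\nu,p)$ increases by one for each $\nu$ already there.
- *Drift.* The token $p$ is alone, and it advances without reaching any token. The summary is unchanged.

No other gap changes. Indeed, the floor of a difference changes only when the difference reaches an integer from below or leaves an integer downwards. We give $\mathcal C$ a rule for each leave and each join, which applies these updates to the data it stores. The counter $z$ changes by at most one, since at most one testable channel touches $p$.

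The other letters are handled in the control. The stored number gives the integer part of a clock $x$ of $p$, or shows that $x$ exceeds $K$. The value of $x$ is an integer exactly when $x$ and $p$ are in one group. So the control determines which guards hold. Resetting $x$ moves it to the group of $p$ and sets its stored number to $0$. Accordingly, we give $\mathcal C$ a rule for each enabled internal rule, and for each enabled pair of rules labelled $c!m$ and $c?m$.

We also give $\mathcal C$ a rule for each enabled rule labelled by a test. This rule tests $z$ for zero, and it requires the two ends of each testable channel to be in one group. As counters are non-negative, these two conditions express exactly (S3).

A control state is initial (resp. final) if all locations are initial (resp. final), all tokens form one group, and all stored numbers are $0$. Together with zero counters, the last two conditions say that all clocks are zero and all dates are equal.

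**Proposition 2.** *From a system of communicating timed automata over a tame topology, one can compute a counter automaton, with at most one zero-tested counter, that has a run if, and only if, the system has one.*

*Proof.* By Proposition 1, it suffices to compare runs of $\mathcal C$ with schedules.

Take a schedule and an accepting execution along it. Cut its delays into leaves, joins and drifts. This preserves (S2), since each difference $t_q-t_p$ varies monotonically during a delay. The successive summaries thus have non-negative counters. Once drifts are omitted, they form a run of $\mathcal C$.

Conversely, a rule of $\mathcal C$ enabled at some summary can be realized from *every* stage with that summary. A leave is realized by any sufficiently small positive delay, and a join by the delay to the next group. The other rules are realized because the summary determines the guards. By induction, a run of $\mathcal C$ lifts to an execution along some word $s$. Non-negativity of the counters gives the inequalities of (S2), and the rules for tests give (S3). The initial and final configurations give (S1) and the equalities of (S2). So $s$ is a schedule. ∎

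## 4 Undecidability of communicating tick automata

In this section, we simulate queue automata and counter automata by two instances of one construction.

*One program for all processes.* Let $\mathcal M$ be a queue or counter automaton, and let $\Pi$ be a spanning tree of a component of $\mathcal T$. For each rule $\delta$ of $\mathcal M$, suppose that we are given a number $d_p(\delta)\in\mathbb N$ for each process $p$ of $\Pi$, and at most one *extra action*, owned by a process of $\Pi$. Rules of $\mathcal M$ will also serve as messages.

The tick automaton of a process $p$ of $\Pi$ is a copy of the control graph of $\mathcal M$, with the same initial and final states. Each rule $\delta$ is replaced by a path that performs, in this order:

1. $d_p(\delta)$ ticks;
2. the extra action of $\delta$, if there is one and $p$ owns it;
3. $c!\delta$ for each channel $c$ of $\Pi$ whose sender is $p$;
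4. $c?\delta$ for each channel $c$ of $\Pi$ whose receiver is $p$.

Channels are always enumerated in a fixed order. A process outside $\Pi$ has a single state, initial and final, with a tick loop.

In a run of this system, each channel of $\Pi$ carries the list of rules followed by its sender, which must also be the list followed by its receiver. As $\Pi$ is connected, all its processes follow the same control path $\delta_1\cdots\delta_n$, from an initial to a final state. Process $p$ performs its actions for $\delta_i$ at the date

$$t_p(i)=d_p(\delta_1)+\dots+d_p(\delta_i),$$

and $t_p(n)$ is the duration of the run.

Conversely, every control path $\delta_1\cdots\delta_n$ from an initial to a final state has a *canonical word*. For $i=1,\dots,n$, this word lists the extra action of $\delta_i$, then all sends of $\delta_i$, then all receives of $\delta_i$. Those of these actions that $p$ owns get the date $t_p(i)$. Each process $p$ of $\Pi$ accepts its projection of this word with duration $t_p(n)$.

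*From queue automata to tick automata.* Suppose that a channel $c$ lies on a cycle. Then its component has a spanning tree $\Pi$ that avoids $c$. Given a queue automaton $\mathcal M$, set all $d_p(\delta)$ to $1$. Let the extra action of $\delta$ be $c!m$ if $\delta$ enqueues $m$, and $c?m$ if $\delta$ dequeues $m$.

**Proposition 3.** *If $\mathcal T$ has a cycle, then the existence of runs for queue automata reduces to reachability for communicating tick automata over $\mathcal T$.*

*Proof.* In a run of the system, the extra action of $\delta_i$ has date $i$. So the actions on $c$ occur in the order of the rules, and their validity says that $\delta_1\cdots\delta_n$ is a run of $\mathcal M$. Conversely, the canonical word of a run of $\mathcal M$ is valid and has non-decreasing dates. It is therefore a run of the system, of duration $n$. ∎

*From counter automata to tick automata.* Suppose now that a component $\Pi$ of $\mathcal T$ is a polytree. Let $\mathcal M$ have one counter per channel of $\Pi$, with zero tests only on the counters of testable channels. For each rule $\delta$, choose the numbers $d_p(\delta)$ so that, for every channel $(p,q)$ of $\Pi$,

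$$d_q(\delta)-d_p(\delta)=\text{the amount that }\delta\text{ adds to the counter of }(p,q).$$

This is possible on a tree: fix one value, propagate it along the edges, and add a constant to make all values non-negative. If $\delta$ tests the counter of $c$, its extra action is $c{==}\varepsilon$. Other rules have none.

**Proposition 4.** *Let a component of $\mathcal T$ be a polytree with $k$ channels, $h$ of them testable. The existence of runs for counter automata with $k$ counters, $h$ of them testable for zero, reduces to reachability for communicating tick automata over $\mathcal T$.*

*Proof.* For a control path $\delta_1\cdots\delta_n$ and a channel $c=(p,q)$ of $\Pi$, the total effect of the first $i$ rules on the counter of $c$ is

$$e_c(i)=t_q(i)-t_p(i).$$

Consider a run of the system. The $i$-th message on $c$ is sent at date $t_p(i)$ and received at date $t_q(i)$, so $e_c(i)\ge0$. All durations are equal, so $e_c(n)=0$. If $\delta_i$ tests the counter of $c$, then $q$ finds $c$ empty at date $t_q(i)$, after receiving $i-1$ messages from it. The $i$-th message has thus not yet been sent. Hence $t_p(i)\ge t_q(i)$, and $e_c(i)=0$. So $\delta_1\cdots\delta_n$ is a run of $\mathcal M$.

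Conversely, take the canonical word of a run of $\mathcal M$. It is valid, because all channels are empty between two rules and a test comes first among the actions of its rule. The durations $t_p(n)$ are equal, because every $e_c(n)$ is zero. Condition 1 of Lemma 1 is $e_c(i)\ge0$. If $\delta_i$ tests the counter of $c=(p,q)$, then $t_q(i)=t_p(i)\le t_p(j)$ for all $j\ge i$, which is condition 2. So the system has a run. ∎

## 5 Decidability and complexity results

*From tick automata to timed automata.* Given a system of communicating tick automata, equip each process $p$ with one clock $x_p$. Guard every action by $x_p=0$. Replace $\tau$ by an internal action $\tau_p$ that has guard $x_p=1$ and resets $x_p$.

**Lemma 2.** *Over every topology, reachability for communicating tick automata reduces to reachability for communicating timed automata.*

*Proof.* An accepting execution of $p$ ends with $x_p=0$. So its duration $T$ is an integer, $\tau_p$ occurs exactly at the dates $1,\dots,T$, and the date of any other action is the number of $\tau_p$ before it. Erasing all $\tau_p$ therefore turns a run of the new system into a run of the old one. Conversely, given a run of the old system of duration $T$, insert all the $\tau_p$ at each of the dates $1,\dots,T$, before the other actions of that date. ∎

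We can now assemble the characterization.

**Theorem 1 (Decidability).** *For every topology $\mathcal T$, the following are equivalent.*

1. *$\mathcal T$ is a polyforest with at most one testable channel in each weakly-connected component.*
2. *Reachability is decidable for systems of communicating timed automata over $\mathcal T$.*
3. *Reachability is decidable for systems of communicating tick automata over $\mathcal T$.*

*Proof.* Item 1 implies item 2 by Proposition 2 and Fact 1. Item 2 implies item 3 by Lemma 2. If item 1 fails, then either $\mathcal T$ has a cycle, or some component is a polytree with at least two testable channels. Proposition 3 in the first case, and Proposition 4 in the second, show with Fact 2 that item 3 fails. ∎

The equivalence of items 1 and 3 is [7, Theorem 3]. The equivalence of items 1 and 2 gives [7, Theorem 5] when $E=\emptyset$, and it includes the undecidability result [7, Theorem 6]. The complexity result of [7] follows as well.

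**Corollary 1 (Complexity).** *Reachability for communicating tick automata over polyforests without testable channels, with the topology part of the input, is polynomial-time equivalent to Petri net reachability.*

*Proof.* For hardness, present a Petri net as a counter automaton without zero tests, and apply Proposition 4 to a path with one channel per counter.

For the converse, use Proposition 1, cutting delays into units. Build a net with a place for each local state and for each pair in $D$. It has a transition for each internal step, each pair of steps $c!m$ and $c?m$, and each tick step, which updates the local states accordingly. A tick of $p$ also decrements every place $(p,q)\in D$ and increments every place $(q,p)\in D$. The place $(p,q)$ then holds $t_q-t_p$. Add, for each process, transitions that choose an initial state once and that consume a final state. The net can reach the empty marking exactly when there is a schedule. ∎

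*Remark 1.* The appeal to Fact 1, also made in [7] and [6], cannot be avoided: by Proposition 4, Theorem 1 implies it. When $E=\emptyset$, the automaton $\mathcal C$ performs no zero test, and the decidability of Petri net reachability [12] suffices.

## 6 Conclusions and future work

We have derived the decidability frontier of [7], in discrete and dense time, from one correspondence: the lead of a receiver over its sender is a counter, and an emptiness test is a zero test on that counter. Sec. 3 uses this correspondence in one direction, and Proposition 4 in the other. Our messages carry no clocks, so we do not reprove the more general theorem of [6]. It would be interesting to see whether the same merge and token circle shorten that proof too.
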